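# The Price of Arbitrary Switching in Predefined-time Consensus for Cooperative Target Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fixed-network guidance commands of Sinha and Kumar, each interceptor applies one nonlinear function $\psi$ to the sum of its time-to-go differences with its neighbors. We ask how long agreement can take when the network switches among connected, undirected, unweighted graphs with no prescribed dwell time. We assume equal gains, no disturbance, and that $\psi$ is an odd increasing homeomorphism of $\mathbb R$. The condition $\int_0^\infty ds/\psi<\infty$ gives fixed-time consensus on every fixed connected graph. We show that it remains sufficient under switching if and only if there are at most seven interceptors. We then characterize the functions that give fixed-time consensus for every swarm size $n$. For Sinha and Kumar's function $\psi(s)=c^{-1}s^{1-c}e^{s^c}$, with $c\in(0,1)$ fixed, the worst-case time is $n^{n/2}e^{O(n)}$, whereas the bound previously stated is polynomial. A predefined time is recovered with a polynomial gain when $c$ is at most a small constant times $n^{-6}$.

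## 1 Introduction

A swarm can reach a target simultaneously by first agreeing on a common time-to-go. Sinha and Kumar [1] obtain this agreement within a time chosen in advance. Their commands for a fixed network are *node-based*: the differences with the neighbors are summed, and a nonlinear function is applied once. Their predefined-time commands for switching networks are *edge-based*: a function is applied to each difference separately. Both designs build on the protocols of Aldana-López et al. [2, 3].

Node-based protocols are harder to analyze under switching, because they do not preserve the average. Wang and Xiao [4] left this case for future work. Cao and Ren [5] proved finite-time consensus under switching for power-law protocols by a comparison method. Fixed-time convergence was treated in [3, 6] for functions that are homogeneous at zero and at infinity, in a setting with a minimum dwell time. Simulations in [6] suggested that the settling time grows slowly with the size of the network.

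Theorems 3 and 4 of [1] go further and assert that the fixed-network time bound persists under switching. The argument adds up the periods during which one graph is active, and the same step appears in [2]. However, the Lyapunov function of one graph can increase while another is active. This raises the question of how much progress the other graphs can undo, and of how the answer depends on the nonlinearity.

The closest lower bounds concern linear systems. Random walks and equal-neighbor averaging on changing undirected graphs can be exponentially slow. See Avin, Koucký and Lotker [7], and Olshevsky and Tsitsiklis [8], who credit the averaging result to Cao, Spielman and Morse. We borrow rotating hubs and two mirrored halves from their examples. Their slowdown comes from dividing by a changing degree. Here there is no such division, and linear $\psi$ converges at a polynomial rate, so the slowdown is caused by the nonlinearity.

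Under the standing assumptions in the abstract, our contributions are the following.

- The integral condition suffices under switching for $n\le7$. For every $n\ge8$, two isomorphic trees can prevent a protocol that satisfies it from ever reaching consensus (Theorem 1).
- We give a necessary and sufficient condition on $\psi$ for fixed-time consensus under switching for all $n$ (Theorem 2).
- If $\psi$ satisfies the integral condition and behaves like $s^\alpha$ at zero, with $0<\alpha<1$, the worst-case time from any fixed bound on the initial disagreement is exponential in $n$ (Theorem 3).
- For the function of [1], with $c\in(0,1)$ fixed, the worst-case time over all initial states is $n^{n/2}e^{O(n)}$ (Theorem 4).
- If $c\le c_0n^{-6}$, for an absolute constant $c_0$, the same command has a predefined consensus time under switching, with a gain inversely proportional to the least algebraic connectivity (Theorem 5).

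Section 2 sets up the problem and the tools. Section 3 decides when a fixed consensus time exists, and Section 4 estimates it. Section 5 returns to the engagement, and Section 6 concludes.

## 2 Background and Problem Formulation

### 2.1 Kinematics and the Consensus Dynamics

Against a stationary target, interceptor $i$ has constant speed $v_i$, range $r_i$, look angle $\delta_i$ and lateral acceleration $a_i$, with
$$\dot r_i=-v_i\cos\delta_i,\qquad \dot\delta_i=\frac{a_i}{v_i}+\frac{v_i\sin\delta_i}{r_i}.$$
For constants $N_i\ge3$, the time-to-go and the command of [1] are
$$t_{\mathrm{go}_i}=\frac{r_i}{v_i}\Big(1+\frac{\sin^2\delta_i}{4N_i-2}\Big),\qquad
a_i=\frac{v_i^2(4N_i-2)}{r_i\sin2\delta_i}\Big[U_i-1+\cos\delta_i\Big(1-\frac{\sin^2\delta_i}{4N_i-2}\Big)\Big].\tag{1}$$
Let $\xi_i=t_{\mathrm{go}_i}-(T_f-t)$, where $T_f$ is a constant. While the command is nonsingular, $\dot\xi_i=U_i$. The deviated pursuit command of [1] gives the same equation against a target of constant velocity.

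The node-based choice is $U_i=\mathscr B\psi(\zeta_i)$, with $\zeta_i$ as below. We use the stabilizing sign, on which the Lyapunov computation in [1] relies. The gain $\mathscr B$ only rescales time, so we set it to one and study
$$\dot\xi_i=\psi(\zeta_i),\qquad \zeta_i=\sum_{j\in\mathcal N_i(\mathcal G_{\sigma(t)})}(\xi_j-\xi_i),\qquad i=1,\dots,n.\tag{2}$$
We call $\psi$ *admissible* if it is an odd increasing homeomorphism of $\mathbb R$, and we specify it on $s\ge0$. All functions $\psi$ below are admissible. The function of [1] is
$$\psi_c(s)=c^{-1}s^{1-c}e^{s^c},$$
which we consider for $0<c<1$.

### 2.2 Switching Networks and Notions of Consensus Time

All graphs are simple, undirected and connected. Throughout, $n\ge2$ and $m=\lfloor n/2\rfloor$. The Laplacian $\mathcal L$ and the algebraic connectivity $\lambda_2$ satisfy $4/n^2\le\lambda_2\le\|\mathcal L\|_2\le n$ [9]. As in [1], the signal $\sigma$ is piecewise constant, with finitely many switches in each bounded interval.

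The *spread* is $\operatorname{sp}\xi=\max_i\xi_i-\min_i\xi_i$, and the *consensus time* is the first time at which it vanishes. Let $T_n(\psi;h)$ be the supremum of this time over all switching networks on $n$ vertices and all initial states of spread at most $h$. Put
$$T_n(\psi)=T_n(\psi;\infty),\qquad I(\psi)=\int_0^\infty\frac{ds}{\psi(s)}.$$
The least gain that guarantees a predefined time $T_s$ on all switching networks is thus $T_n(\psi)/T_s$. Note that $\int_s^\infty 1/\psi_c=e^{-s^c}$, so $I(\psi_c)=1$.

On a fixed graph, the argument of [1–3] applies to every admissible $\psi$. Let $W=(\lambda_2\,\xi^\top\mathcal L\xi/n)^{1/2}$. Then $\max_i|\zeta_i|\ge W$ and $W\dot W=-(\lambda_2/n)\sum_i\zeta_i\psi(\zeta_i)$. Hence
$$\dot W\le-(\lambda_2/n)\,\psi(W),\tag{3}$$
and the consensus time is at most $nI(\psi)/\lambda_2$.

### 2.3 Useful Results for Upper Bounds

We start with the standard comparison principle. Inequalities between vectors are componentwise.

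**Lemma 1.** *Suppose that $F_i(t,u)\le F_i(t,\hat u)$ whenever $u_i-\hat u_i=\max_j(u_j-\hat u_j)\ge0$. If $u$ and $\hat u$ are a locally Lipschitz subsolution and supersolution of $\dot u=F(t,u)$ with $u(0)\le\hat u(0)$, then $u\le\hat u$ thereafter. Consequently, (2) has unique forward solutions, their maximum is nonincreasing, their minimum is nondecreasing, and*
$$T_n(\psi;V)\le\lceil V/h\rceil\,T_n(\psi;h)\qquad(V,h>0).\tag{4}$$

*Proof.* The function $\max_j(u_j-\hat u_j)_+$ has nonpositive derivative almost everywhere. The field in (2) satisfies the hypothesis, and constant vectors are solutions.

For (4), let $\xi(0)\in[0,V]^n$ with $V>h$, and let $u$ be the solution starting at $(h/V)\xi(0)$. Comparison gives $u\le\xi\le u+(V-h)\mathbf 1$. When $u$ reaches consensus, the spread of $\xi$ is at most $V-h$. Now repeat. ∎

Sort the coordinates of a solution as $x_1\ge\dots\ge x_n$, breaking ties by index, and relabel the active graph accordingly. Define the depths and the cut fluxes
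$$y_k=x_1-x_k,\qquad J_k=\sum_{i\le k<j,\ i\sim j}(x_i-x_j),\qquad J_0=J_n=0.$$
Connectedness gives $J_k\ge y_{k+1}-y_k$ for $1\le k<n$. A tilde denotes the same quantity for the solution $-\xi$. Since $n-m\le m+1$,
$$y_{m+1}+\tilde y_{m+1}\ge\operatorname{sp}\xi.\tag{5}$$

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus $\dot x_k=\psi(J_{k-1}-J_k)$ almost everywhere, and all derivatives below are meant in this sense. The spread decreases at the rate $\omega=\psi(J_1)+\psi(\tilde J_1)$, and
$$\dot y_k\ge\psi(J_k-J_{k-1})-\omega,\qquad J_k-J_{k-1}=\sum_{j\sim k}(y_j-y_k)\ge-(k-1)y_k.\tag{6}$$
Considering the cases $b\le2a$ and $b>2a$ also gives
$$\psi(a-b)\le2\psi(a)-\psi(b/2)\qquad(a,b\ge0).\tag{7}$$

**Lemma 2.** *Let $0<h\le\infty$. If $\psi(2s)\le D\psi(s)$ for $0<s<n^2h$, then $T_n(\psi;h)\le n(4D)^nI(\psi)$.*

*Proof.* Put $q=1/(4D)$ and $W=\sum_{k=1}^nq^k(x_k-x_n)$, so that $q\operatorname{sp}\xi\le W\le\operatorname{sp}\xi$. All fluxes are below $n^2h$, so (7) gives $\dot x_k\le2\psi(J_{k-1})-4q\psi(J_k)$. Since $\dot x_n\ge0$ and some flux is at least $\operatorname{sp}\xi/n$,
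$$\dot W\le-2\sum_{k=1}^{n-1}q^{k+1}\psi(J_k)\le-2q^n\psi(W/n).$$
Integration proves the claim. ∎

For a given solution, let $\tau(V)$ be the length of the time interval on which $V<\operatorname{sp}\xi\le2V$. On this interval $\int\omega\,dt\le V$. To bound $\tau(V)$, it suffices to bound the length of each bounded subinterval. We sum over scales using
$$\sum_{V=2^jV_0,\ j\ge0}\frac{V}{\psi(V/A)}\le2A\int_{V_0/(2A)}^\infty\frac{ds}{\psi(s)}\qquad(A,V_0>0),\tag{8}$$
which follows from monotonicity on the intervals $[V/(2A),V/A]$.

**Lemma 3.** *Suppose that $0<L_1<\dots<L_{m+1}\le V/2$ and*
$$\psi(L_{k+1}-kL_k)\ge8k^3\psi(kL_k)\qquad(1\le k\le m).\tag{9}$$
*Then $\tau(V)\le2V/\psi(L_1)$.*

*Proof.* Take a subinterval of finite length $\tau$. Let $E_k$ be the set of its times at which $y_k<L_k$ and $y_{k+1}\ge L_{k+1}$. Since $y_1=\tilde y_1=0$, inequality (5) shows that the sets $E_k,\tilde E_k$ with $k\le m$ cover the subinterval.

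Let $\Phi_k=\sum_{i\le k}\min(y_i,L_k)\in[0,kL_k]$. By (6), each term has derivative at least $-\psi(kL_k)-\omega$. On $E_k$, some $i\le k$ has a neighbor of rank greater than $k$. For this $i$ we have $y_i<L_k$ and
$$\sum_{j\sim i}(y_j-y_i)\ge L_{k+1}-iy_i\ge L_{k+1}-kL_k.$$
Therefore
$$\dot\Phi_k\ge(8k^3\,1_{E_k}-k)\,\psi(kL_k)-k\omega.$$
Integrating gives $|E_k|\le(\tau+2V/\psi(L_1))/(8k^2)$, and the same holds for $\tilde E_k$. Since $2\sum_k1/(8k^2)<1/2$, we obtain $\tau\le\frac12(\tau+2V/\psi(L_1))$. ∎

### 2.4 A Useful Result for Lower Bounds

All our lower bounds use a group that barely moves on average, although an edge pulls on it at every instant.

**Definition 1.** An *anchor* on $p$ vertices, with *load* $g>0$ and *slip* $\eta>0$, consists of heights $w\in[0,\infty)^p$ and finitely many connected graphs $H_l$ on $\{1,\dots,p\}$. Each $H_l$ has a marked vertex $b_l$ of height zero and a weight $q_l>0$, with $\sum_lq_l=1$. For every $i$ we require
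$$\Delta_i:=\sum_lq_l\,\psi\Big(\sum_{j\in\mathcal N_i(H_l)}(w_j-w_i)-g\,1_{i=b_l}\Big)\ge-\eta.\tag{10}$$

Let $n\ge2p$. Attach to vertex 1 a path of $m-p$ new vertices of height $w_1$, which preserves (10). Form $\mathcal G_l$ from two copies of the enlarged $H_l$. Join their marked vertices directly if $n$ is even, and through one extra vertex if $n$ is odd. A state is *antisymmetric* if it equals $u$ on the first copy, $-u$ on the second, and zero at the extra vertex.

**Lemma 4.** *From an antisymmetric state with $u(0)\ge w+g\mathbf 1$, some periodic switching among the $\mathcal G_l$ keeps the state antisymmetric, with $u(t)\ge(g/4)\mathbf 1$ for $0\le t\le g/(8\eta)$.*

*Proof.* Oddness and uniqueness preserve antisymmetry. On $\mathcal G_l$ we have $\dot u=F^l(u)$, where
$$F^l_i(u)=\psi\Big(\sum_{j\in\mathcal N_i(H_l)}(u_j-u_i)-\nu u_i1_{i=b_l}\Big),$$
with $\nu=2$ for even $n$ and $\nu=1$ for odd $n$. Each $F^l$ satisfies the hypothesis of Lemma 1, and so does $\bar F=\sum_lq_lF^l$. By (10), $w+(g/2-\eta t)\mathbf 1$ is a subsolution for $\bar F$. Hence the unique solution $\bar u$ of the averaged equation starting at $u(0)$ is at least $3g/8$ on the stated interval.

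Now activate $\mathcal G_l$ for the fraction $q_l$ of each period, and let the period tend to zero. The switched solutions stay in $[0,\max_iu_i(0)]^m$ and are uniformly Lipschitz. By uniform continuity of the $F^l$ on this cube, every uniform limit solves the averaged integral equation. The solutions therefore converge uniformly to $\bar u$, and any sufficiently small period works. ∎

**Problem 1.** Determine for which $\psi$ the time $T_n(\psi)$ is finite, and how it grows with $n$ for the functions used in cooperative guidance.

## 3 Existence of a Fixed Consensus Time over Switching Networks

### 3.1 The Critical Size of the Swarm

We first decide when the fixed-network condition $I(\psi)<\infty$ is enough.

**Theorem 1.** *(a) If $n\le7$, then $T_n(\psi)\le15000\,I(\psi)$ for every admissible $\psi$.*

*(b) There is an admissible $\psi_*$ with $\psi_*(s)\ge\frac12(s^{1/2}+s^2)$ for $s\ge0$, and hence $I(\psi_*)<\infty$, with the following property. For every $n\ge8$, some solution of (2) on a network switching between two isomorphic trees never reaches consensus.*

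*Proof.* (a) Work on a bounded time interval on which $V<\operatorname{sp}\xi\le2V$. Put $\ell=V/50$ and $\theta=V/\psi(V/100)$. Let $S_0$ be the set of times at which one of $J_1,J_2,\tilde J_1,\tilde J_2$ is at least $\ell$.

By (7), $\dot y_2\ge\psi(J_2/2)-3\psi(J_1)$, and $0\le y_2\le2V$. The same holds with tildes, so
$$\int\big[\omega+\psi(J_2/2)+\psi(\tilde J_2/2)\big]\,dt\le8V.$$
Thus $|S_0|\le8\theta$. If $n\le5$, every time lies in $S_0$, since otherwise the spread would be below $4\ell$.

Let $n\in\{6,7\}$. Outside $S_0$ we have $y_3,\tilde y_3<2\ell$. Split the complement of $S_0$ into $S_1$, where $y_4\le7\ell$, and $S_2$, where $y_4>7\ell$.

Consider $Q=\min(y_4+2\tilde y_3,11\ell)$. Where $Q<11\ell$, both $\dot y_4$ and $\dot{\tilde y}_3$ are at least $-\psi(33\ell)-\omega$, by (6). If such a time is also outside $S_0$, then (5) gives
$$\tilde J_3-\tilde J_2\ge\tilde y_4-\tilde y_3-\ell\ge36\ell,$$
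so that $\dot Q\ge\psi(33\ell)-3\omega$. As $Q<11\ell$ on $S_1$,
$$\dot Q\ge(1_{S_1}-3\cdot1_{S_0})\,\psi(33\ell)-3\omega.$$
Integration yields $|S_1|\le3|S_0|+4\theta\le28\theta$.

Next consider $P=\min(y_3,2\ell)$. On $S_2$ we have $y_3<2\ell$ and $J_3-J_2\ge4\ell$. Hence (6) gives
$$\dot P\ge(1_{S_2}-1_{S_0\cup S_1})\,\psi(4\ell)-\omega,$$
and $|S_2|\le38\theta$. In total $\tau(V)\le74\theta$. Applying (8) with $A=100$ and letting $V_0\to0$ proves (a).

(b) Let $s_0=1/16$ and $s_{j+1}=s_j^2$. Set
$$\psi_*(s_j)=\sqrt{s_j},\qquad\psi_*(2s_{j+1})=\sqrt{s_j}-s_j,$$
interpolate linearly, and put $\psi_*(0)=0$ and $\psi_*(s)=64s^2$ for $s\ge s_0$. This function is admissible. On $(0,s_0]$ we have $\psi_*(s)\ge\sqrt{s/2}$ and $s^2\le\sqrt s/64$. On $[s_0,\infty)$ we have $\sqrt s\le64s^2$. The stated lower bound on $\psi_*$ follows.

Let $H_1$ have edges $\{1,3\},\{2,3\},\{3,4\}$ and marked vertex 4. Obtain $H_2$ by exchanging 3 and 4, and give both graphs weight $1/2$. With heights $(s_{j+1},s_{j+1},0,0)$ and load $s_j$,
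$$\Delta_1=\Delta_2=-s_j,\qquad\Delta_3=\Delta_4=\tfrac12\big(\psi_*(2s_{j+1})-\psi_*(s_j)\big)=-s_j/2.$$
So the same two trees form an anchor with load and slip $s_j$, for every $j$.

Start from $u\ge2s_j\mathbf 1$. By Lemma 4, after time $1/8$ we still have $u\ge(s_j/4)\mathbf 1\ge2s_{j+1}\mathbf 1$. Concatenate these stages for $j=0,1,2,\dots$. Each lasts $1/8$ and has finitely many switches, and the spread never vanishes. ∎

By Lemma 2, the function $\frac12(s^{1/2}+s^2)$ gives fixed-time consensus under switching for every $n$. Part (b) therefore shows that making the feedback pointwise stronger can destroy finite-time consensus.

### 3.2 A Criterion for Swarms of Every Size

Define $z_j>0$, for $j\in\mathbb Z$, and the series $\Sigma_k$ by
$$z_0=1,\qquad\psi(z_{j+1})=2\psi(2z_j),\qquad\Sigma_k(\psi)=\sum_{j\in\mathbb Z}\frac{z_{j+k}}{\psi(z_j)}.$$
Both $z_j$ and $\psi(z_j)$ at least double at each step. In particular $\frac12\Sigma_0\le I\le\Sigma_1$. Fixed networks thus need only the beginning of this sequence of series to converge, whereas switching networks need all of it.

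**Theorem 2.** *For admissible $\psi$, the time $T_n(\psi)$ is finite for every $n$ if and only if $\Sigma_k(\psi)$ is finite for every $k\ge0$. More precisely, with $\mu=\lceil\log_2(8m^3)\rceil$ and $K=m(2\mu+1)+1$,*
$$T_n(\psi)\le8\,\Sigma_K(\psi),\qquad\text{and}\qquad T_n(\psi)\ge\tfrac18\Sigma_k(\psi)\ \text{ if }n\ge2\cdot4^{k+1}.$$
*The lower bound uses only three graphs.*

*Proof.* For $V$ a power of two, choose $j$ with $z_{j+K-1}\le V/2<z_{j+K}$, and set $L_k=z_{j+(k-1)(2\mu+1)}$. If $L_k=z_i$ and $k\le m$, then $kL_k\le z_{i+\mu}$ and $L_{k+1}-kL_k\ge z_{i+2\mu}$. Since $\psi(z_{i+2\mu})\ge2^\mu\psi(z_{i+\mu})$, condition (9) holds. Hence $\tau(V)\le2V/\psi(z_j)$. The powers of two assigned to one $j$ sum to at most $4z_{j+K}$, which proves the upper bound.

For the lower bound, take blocks $B_0,\dots,B_k$ with $|B_i|=3\cdot4^{k-i}$, making $4^{k+1}-1$ vertices in all. Put a fixed path through each block, and divide each block into thirds. In $H_l$, for $l=1,2,3$, call the vertices in the $l$-th third of each block *carriers*. For $i\ge1$, join every non-carrier of $B_i$ to two carriers of $B_{i-1}$, using each of those carriers exactly once. Mark the single carrier of $B_k$. Give the three graphs equal weights.

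Fix $j$. Give $B_i$ the height $z_{j+i}+\dots+z_{j+k-1}$, which is zero for $i=k$, and take the load $z_{j+k}$. All heights are at most the load. On $B_0$ the left side of (10) is $-\psi(z_j)/3$. On $B_i$ with $i\ge1$ it is
$$\tfrac23\psi(2z_{j+i-1})-\tfrac13\psi(z_{j+i})=0.$$

Start from $u\ge2z_{j+k}\mathbf 1$. Lemma 4 gives a stage of duration $3z_{j+k}/(8\psi(z_j))$, which ends with $u\ge(z_{j+k}/4)\mathbf 1\ge2z_{j+k-3}\mathbf 1$. We can therefore run the stages $j,j-3,j-6,\dots$ in turn, from any starting index. So $T_n(\psi)$ is at least $3/8$ of the part of $\Sigma_k$ in any residue class modulo 3. One class contains at least a third of the sum. ∎

## 4 Growth of the Consensus Time over Switching Networks

### 4.1 Consensus from a Bounded Initial Disagreement

The fractional power that produces finite-time convergence already causes an exponential slowdown.

**Theorem 3.** *Let $\psi$ be admissible with $I(\psi)<\infty$. Suppose that $\psi(s)/s^\alpha$ has a finite positive limit as $s\downarrow0$, for some $\alpha\in(0,1)$. Then, for every fixed $h\in(0,\infty)$,*
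$$T_n(\psi;h)=e^{\Theta(n)}\qquad(n\to\infty).$$
*The lower bound uses periodic switching among three trees of maximum degree at most six. If also $\sup_{s>0}\psi(2s)/\psi(s)<\infty$, then $T_n(\psi)=e^{\Theta(n)}$.*

*Proof.* The ratio $\psi(2s)/\psi(s)$ is bounded on $(0,1]$, say by $D$. Lemma 2 at spread $n^{-2}$, together with (4), gives
$$T_n(\psi;h)\le\lceil hn^2\rceil\,n(4D)^nI(\psi)\qquad\text{for all }h>0.\tag{11}$$
If the ratio is bounded everywhere, Lemma 2 applies with $h=\infty$.

For the lower bound, choose $\rho>1$ with $(3\rho-1)^\alpha<2$. Choose $g>0$, independent of $n$, so small that $2g\rho/(\rho-1)\le h$ and
$$\psi((3\rho-1)s)\le2\psi(s)\qquad(0<s\le g).$$
Take $K=\lfloor m/3\rfloor$ blocks of three vertices. Put $g_i=g\rho^{i-K}$, give block $i$ the height $g_i+\dots+g_{K-1}$, and use the load $g$.

In $H_l$, for $l=1,2,3$, the $l$-th vertex of each block is its hub. Join each hub to all three vertices of the next block. Join the first hub also to the other two vertices of its own block, and mark the last hub. Use equal weights. The resulting graphs $\mathcal G_l$ are trees of maximum degree at most six.

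In block $i\ge2$, the left side of (10) is at least
$$\tfrac23\psi(g_{i-1})-\tfrac13\psi(3g_i-g_{i-1})\ge0.$$
In the first block it is at least $-\psi(3g_1)$. The antisymmetric state $u=w+g\mathbf 1$ has spread at most $h$. Lemma 4 gives
$$T_n(\psi;h)\ge\frac{g}{8\psi(3g\rho^{1-K})},$$
which is asymptotic to a positive multiple of $\rho^{\alpha K}$. ∎

The last assertion of Theorem 3 covers the usual functions $(Ms^a+Ns^b)^k$ with positive parameters and $ka<1<kb$. The first also covers $\psi_c$, with $\alpha=1-c$.

### 4.2 Consensus from an Arbitrary Initial Disagreement

A predefined time must hold for all initial states. In this regime the rapid growth of $\psi_c$ makes it asymptotically slower than all the power-type functions above. A very brief connection can lift one vertex by much more than it lowers the others.

**Theorem 4.** *Fix $c\in(0,1)$. There are constants $C_1,C_2>0$, depending only on $c$, such that for all large $n$,*
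$$C_1\,3^{-m}(m-1)!\le T_n(\psi_c)\le C_2^{\,n}\,m!\,.$$
*In particular, $T_n(\psi_c)=n^{n/2}e^{O(n)}$. The upper bound holds for every $n\ge2$.*

*Proof.* Write $\psi=\psi_c$. Both bounds use
$$\psi(2s)\ge\exp\big((2^c-1)s^c\big)\,\psi(s).\tag{12}$$

*Upper bound.* Choose $L_*\ge1$ with $\psi(2s)\ge8s^3\psi(s)$ for $s\ge L_*$, and let $A=2\cdot3^mm!$. For $V\ge AL_*$, put $L_1=V/A$ and $L_{k+1}=3kL_k$. Then $L_{m+1}=V/2$, and (9) holds because $kL_k\ge\max(k,L_*)$. By Lemma 3 and (8), the spread falls to $AL_*$ within time $4A$. Inequality (11) with $h=AL_*$ bounds the remaining time as required.

*Lower bound.* Since $\log(2s\psi(3s))=O(s^c)$ on $[1,\infty)$, there is an integer $k_0\ge6$ such that
$$\exp\big((2^c-1)(k_0s/3)^c\big)\ge2s\,\psi(3s)\qquad(s\ge1).\tag{13}$$
Let $m>k_0$, and define
$$g_k=0\ \ (k<k_0),\qquad g_{k_0}=1,\qquad g_k=\frac{k-1}{3}\,g_{k-1}\ \ (k_0<k\le m).$$
For $k>k_0$ we have $g_k\ge k_0g_{k-1}/3\ge2g_{k-1}$. Give vertex $k$ the height $w_k=g_k+\dots+g_{m-1}$. Mark vertex $m$ in every graph, and take the load $g_m$.

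Let $H_0$ be the path $1,2,\dots,m$. For $k_0<k\le m$, obtain $H_k$ from $H_0$ by making $k$ adjacent to all of $1,\dots,k-1$. Give $H_k$ the weight
$$q_k=\frac1{2g_{k-1}\,\psi(3g_{k-1})}.$$
We have $\sum_kq_k\le\sum_kq_k\psi(3g_{k-1})<1$. Assign the remaining weight to $H_0$.

The argument of $\psi$ in (10) at vertex $i$ has the following lower bounds.

- In $H_0$, and in $H_k$ with $k<i$, it is at least $-g_i$.
- In $H_i$, when $i>k_0$, it is at least $(i-1)g_{i-1}-g_i=2g_i$.
- In $H_k$ with $k>i$, it is at least $-g_i-(w_1-w_k)\ge-3g_{k-1}$.

Consequently,
$$\Delta_i\ge-1-\psi(g_i)+1_{i>k_0}\,q_i\psi(2g_i).$$
For $i>k_0$, apply (12) at $g_i$ and (13) at $g_{i-1}$ to get $q_i\psi(2g_i)\ge\psi(g_i)$. For $i\le k_0$ we have $g_i\le1$. So this is an anchor with slip $1+\psi(1)$, independent of $m$. Lemma 4 yields
$$T_n(\psi)\ge\frac{g_m}{8(1+\psi(1))},\qquad g_m=\frac{3^{k_0-m}(m-1)!}{(k_0-1)!}.\qquad∎$$

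### 4.3 Recovering a Predefined Time

The lower bounds keep $c$ fixed as the swarm grows. Letting $c$ decrease polynomially with $n$ removes the slowdown.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $0<c\le c_0n^{-6}$, and let $\lambda$ be the least algebraic connectivity of the graphs in the switching network. Then every solution of (2) with $\psi=\psi_c$ reaches consensus within time $3/\lambda$. Hence the gain $\mathscr B=3/(\lambda T_s)$ guarantees the predefined time $T_s$.*

*Proof.* For $c\le1/2$ and $\beta\ge1$, we have $\psi_c(\beta s)\ge\beta^{1/2}\psi_c(s)$. So (9) holds whenever $L_{k+1}=65m^7L_k$. With $A=2(65m^7)^m$, Lemma 3 gives $\tau(V)\le2V/\psi_c(V/A)$ for all $V$.

Since $\log A=O(n\log n)$, there is an absolute $C\ge1$ such that $M=Cn^2$ satisfies $4Ae^{-M/2}\le1/n$. Choose $c_0$ so that
$$c\le\tfrac12,\qquad(2A\sqrt n)^c\le2,\qquad\gamma:=3Mc\le n^{-4}.$$
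By (8), the spread falls to $V_0=M^{1/c}/\sqrt n$ within time
$$4A\exp\big(-(V_0/(2A))^c\big)\le4Ae^{-M/2}\le1/n\le1/\lambda.$$

Let $R=\|\xi-\bar\xi\mathbf 1\|_2$, where $\bar\xi$ is the current mean. From then on $R^c\le M$, and always $|\zeta_i|\le nR$. For $R>0$ and $0<\beta\le n$,
$$\psi_c(\beta R)=\beta e^{\phi}\psi_c(R),\qquad\phi=R^c(\beta^c-1)-c\log\beta.$$
As $n^c\le2$, we have $|\beta^c-1|\le2c|\log\beta|$, so $|\phi|\le\gamma|\log\beta|$. It follows that
$$\beta|e^\phi-1|\le\gamma\beta|\log\beta|\,e^{|\log\beta|/4}\le2\gamma n^{3/2}.$$
Taking $\beta=|\zeta_i|/R$ for each nonzero $\zeta_i$, we can write (2) as
$$\dot\xi=\frac{\psi_c(R)}{R}\,(-\mathcal L\xi+\varepsilon),\qquad\|\varepsilon\|_2\le2\gamma n^2R\le\lambda R/2.$$
The inner product with $\xi-\bar\xi\mathbf 1$ gives $\dot R\le-\lambda\psi_c(R)/2$. Thus $R$ vanishes within a further time $2/\lambda$. ∎

## 5 Validations

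The checks in this section are analytical.

### 5.1 Realization in an Engagement

The slow solutions do not depend on singular or saturated commands.

**Proposition 1.** *Let $\xi$ solve (2) on a bounded interval $[0,T]$, and let $a^{\max}>0$. For all large $T_f$, there is an engagement under the feedback (1), with $U_i=\psi(\zeta_i)$, in which*
$$t_{\mathrm{go}_i}=T_f-t+\xi_i(t),\qquad\delta_i\in[\pi/6,\pi/3],\qquad|a_i|\le a^{\max}\qquad\text{on }[0,T].$$

*Proof.* Take $\delta_i(0)=\pi/4$, and choose $r_i(0)$ so that $t_{\mathrm{go}_i}(0)=T_f+\xi_i(0)$. Apply (1) with the bounded input $U_i=\dot\xi_i(t)$. On $[0,T]$ the ranges are of order $T_f$. While $\delta_i\in[\pi/6,\pi/3]$, both $a_i$ and $\dot\delta_i$ are therefore $O(1/T_f)$. For large $T_f$ the look angles stay in this interval. The time-to-go identity follows by integration, and it shows that the applied input equals the feedback. ∎

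### 5.2 Comparison with the Earlier Bound

Theorem 4 of [1] states the bound $n^{2-d}/(\mathscr B\lambda_2)$, with $d\ge1$, for a stationary target under switching. Whichever graph supplies $\lambda_2$, this is at most $n^3/(4\mathscr B)$. Theorem 3 and Proposition 1 show that it fails for every fixed $c\in(0,1)$ and all large $n$. Only three graphs are used, so adding the activation times of a single graph is not valid either.

The qualitative assertion that (2) with $\psi_c$ reaches consensus in fixed time is correct, by our Theorem 4. Our lower bounds do not concern the edge-based commands of [1] or its five-interceptor simulations. For small $c$, they exceed the polynomial bound only for very large swarms.

### 5.3 Performance with a Dwell Time

Suppose that $I(\psi)<\infty$ and that each graph stays active for at least a prescribed time $\tau_D$. By (3), one switch-free interval of length $\tau_D$ brings the spread below a constant independent of the initial state. There is also an $h>0$ such that every state of spread at most $h$ reaches consensus within such an interval. By the proof of (4), each later interval of this kind either completes consensus or reduces the spread by $h$.

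Every window of length $2\tau_D$ contains such an interval, so consensus occurs in a fixed time that depends on $\tau_D$. Theorem 1(b) shows that for $n\ge8$ this dependence cannot in general be removed.

## 6 Concluding Remarks

For node-based consensus, the nonlinearity determines the cost of arbitrary switching. The worst-case time is exponential in the swarm size for the usual power-type functions. It is $n^{n/2}e^{O(n)}$ for the function of [1] with fixed $c\in(0,1)$. For some functions that work on every fixed graph, it is infinite from eight interceptors onward. The series $\Sigma_k$ decide exactly when it is finite for all swarm sizes, and a polynomially small $c$ restores a predefined time with a polynomial gain.

We have not determined the constants in the exponential factors, the largest $c=c(n)$ that gives a polynomial time, or the sharp dependence on a dwell time. Unequal gains and the disturbance caused by a maneuvering target also remain to be studied.
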